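# LIMITING CONVOLUTION SUBDIFFERENTIALS AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting convolution optimality conditions of Eberhard and Mordukhovich involve outer limits, at a fixed point, of the lower and upper subdifferentials of Moreau envelopes. We determine which sets these limits can be outside a Lebesgue null set, for an arbitrary proper, lower semicontinuous, prox-bounded function on $\mathbb R^n$. At almost every point of its domain there is an alternative. Either the upper subdifferentials converge to the unique regular subgradient of the function, or the gradients of the envelopes are unbounded along a nonpointed cone of directions and both limits are closed sets without locally extreme points. Conversely, every closed set without locally extreme points is the almost everywhere value of both limits for some continuous function, except that the upper limit cannot be empty when $n=1$. Every closed nonpointed cone occurs as well. We deduce when the limiting conditions agree almost everywhere with the Fermat rule.

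**Keywords.** Variational analysis, infimal convolution, generalized differentiation, cluster sets, optimality conditions

**AMS Subject Classification.** 49J52, 49J53, 26B05, 26A27, 90C26

## 1 Introduction

The starting point of this paper is the constrained problem

$$\text{minimize } f(x)\quad\text{subject to } x\in F^{-1}(\Omega),\tag{1.1}$$

in which $f\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous, $F\colon\mathbb R^n\to\mathbb R^m$ is continuous, and $\Omega$ is closed. Put $\varphi:=f+\delta_{F^{-1}(\Omega)}$, where $\delta$ denotes the indicator function. Our only further assumption is that $\varphi$ is proper and *prox-bounded*, i.e., minorized by a quadratic function. The *infimal convolutions*, or *Moreau envelopes*, of the problem are

$$\varphi_\lambda(x):=\inf_{u\in\mathbb R^n}\Big\{\varphi(u)+\frac1{2\lambda}\|x-u\|^2\Big\},\qquad\lambda>0.\tag{1.2}$$

Eberhard and Mordukhovich [4] derive optimality conditions for (1.1) from the fact that the upper subdifferential $\widehat\partial^+\varphi_\lambda(x)$ is nonempty for all small $\lambda$. In [4, Corollary 4.4] they let $\lambda\downarrow0$ *with the point kept fixed*. This produces the sets

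$$\Lambda^-(x):=\operatorname*{Lim\,sup}_{\lambda\downarrow0}\widehat\partial\varphi_\lambda(x),\qquad \Lambda^+(x):=\operatorname*{Lim\,sup}_{\lambda\downarrow0}\widehat\partial^+\varphi_\lambda(x),\tag{1.3}$$

which we call the *lower* and *upper limiting convolution subdifferentials*. We record unbounded behavior by the closed cone

$$\Lambda^\infty(x):=\{0\}\cup\operatorname*{Lim\,sup}_{\lambda\downarrow0,\ t\downarrow0}t\,\widehat\partial\varphi_\lambda(x).\tag{1.4}$$

Our goal is to find out *which sets can appear in* (1.3) *and* (1.4).

For convex $\varphi$, the gradients $\nabla\varphi_\lambda(x)$ converge to the subgradient of least norm whenever subgradients exist [2]. For nonconvex $\varphi$, limits with a *moving* base point recover the basic subdifferential [5]. At a fixed point, the *lengths* of the proximal steps are related to the slope of $\varphi$ [1, Section 3.1]. The closest work known to us is by Luiro [6]. He proves $L^p$ convergence of the gradients for continuous data in $W^{1,p}(\mathbb R^n)$ with $p>n$, and shows that even pointwise convergence may fail when $p\le n$. These results do not describe the cluster sets when convergence fails.

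We prove an alternative in the spirit of the Denjoy–Young–Saks theorem [10] and of Plessner's theorem on cluster sets [3]. At almost every $x\in\operatorname{dom}\varphi$, either $\widehat\partial^+\varphi_\lambda(x)$ converges to a point, or $\Lambda^\infty(x)$ is not pointed and neither set in (1.3) has a locally extreme point (Theorem 4.1). Apart from one exception on the real line, there is no other restriction on any one of the three sets (Corollary 5.6). In the plane, for instance, the limits (1.3) can equal the edge set of a hexagonal tiling almost everywhere. They can equal a disc, a half-line, or a parabola only on a null set.

"Almost everywhere" refers to Lebesgue measure on $\mathbb R^n$, so these results say nothing when $\operatorname{dom}\varphi$ is null. We classify the three sets separately and do not determine which triples occur.

## 2 Preliminaries on Infimal Convolutions

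We use the notation of [9]. Thus $\operatorname{Lim\,sup}$ is the Painlevé–Kuratowski outer limit, and $\widehat\partial$, $\partial_p$, $\partial$ are the regular, proximal, and basic subdifferentials. Further, $\widehat\partial^+g:=-\widehat\partial(-g)$ and $\widehat N_C:=\widehat\partial\delta_C$. We write $B_a(q)$ for a closed ball, $S_a(q)$ for its boundary, $\mathbb B^\circ$ for the open unit ball, and $|A|$ for Lebesgue measure.

Let $P_\lambda(x)$ be the set of minimizers in (1.2), and put

$$Y_\lambda(x):=\lambda^{-1}\big(x-P_\lambda(x)\big).$$

For another function $\psi$ we write $P^\psi_\lambda$ and $Y^\psi_\lambda$. Parameters of envelopes are always taken below the threshold of prox-boundedness.

We recall the following facts from [9, Theorem 1.25 and Example 10.32]. The mapping $(\lambda,x)\mapsto Y_\lambda(x)$ has nonempty compact values, is locally bounded, and has closed graph. The function $\varphi_\lambda$ is locally Lipschitzian, and it is differentiable at $x$ exactly when $Y_\lambda(x)$ is a singleton. Moreover,

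$$\widehat\partial^+\varphi_\lambda(x)=\operatorname{co}Y_\lambda(x),\qquad \widehat\partial\varphi_\lambda(x)=\begin{cases}Y_\lambda(x)&\text{if this set is a singleton},\\ \emptyset&\text{otherwise}.\end{cases}\tag{2.1}$$

In particular, $\Lambda^-(x)\subset\Lambda^+(x)$. Comparison with $u=x$ in (1.2) and prox-boundedness give

$$\sup\{\|u-x\|\mid u\in P_\lambda(x)\}\to0\quad\text{as }\lambda\downarrow0,\qquad x\in\operatorname{dom}\varphi.\tag{2.2}$$

Expanding the square shows that $y\in Y_\lambda(u+\lambda y)$ if and only if $u\in\operatorname{dom}\varphi$ and

$$\varphi(v)\ge\varphi(u)+\langle y,v-u\rangle-\frac1{2\lambda}\|v-u\|^2\quad\text{for all }v\in\mathbb R^n.\tag{2.3}$$

Denote by $\Gamma$ the set of points where $\varphi_\mu$ is nondifferentiable for some rational $\mu$. It is a countable union of the closed null sets $\{x\mid\operatorname{diam}Y_\mu(x)\ge1/i\}$. Hence $\Gamma$ is both null and meager.

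**Lemma 2.1 (stability of proximal points).** *Let $(u,y,\lambda)$ satisfy (2.3), let $0<\mu\le\lambda/2$, and put $\xi:=x-u-\mu y$ for $x\in\mathbb R^n$. Then*

$$P_\mu(x)\subset B_{4\|\xi\|}(u)\quad\text{and}\quad Y_\mu(x)\subset B_{3\|\xi\|/\mu}(y).$$

**Proof.** Take $v\in P_\mu(x)$ and put $d:=v-u$. Comparing $v$ with $u$ gives

$$\varphi(v)-\varphi(u)\le\langle y,d\rangle+\frac1\mu\langle\xi,d\rangle-\frac1{2\mu}\|d\|^2.$$

Together with (2.3), this yields $\|d\|^2\le4\langle\xi,d\rangle$, i.e., $\|d-2\xi\|\le2\|\xi\|$. Thus $\|d\|\le4\|\xi\|$ and $\|x-v-\mu y\|=\|\xi-d\|\le3\|\xi\|$. △

Our main tool is a comparison of (1.2) with tilted Pasch–Hausdorff envelopes; cf. [9, Example 9.11]. It shows that gradients of Moreau envelopes lying on a given sphere, with parameters that vary from point to point, are gradients of a *single* Lipschitzian function.

**Lemma 2.2 (conic and quadratic convolutions).** *Let $\psi$ be proper and lower semicontinuous with bounded domain. For $q\in\mathbb R^n$ and $a>0$ put*

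$$g(x):=\min_u\big\{\psi(u)+\langle q,x-u\rangle+a\|x-u\|\big\}.\tag{2.4}$$

*Then $g$ is Lipschitzian with constant $\|q\|+a$. Suppose that $g$ is differentiable at $x$ and that $g(x)<\psi(x)$. If $u$ is a minimizer in (2.4), then $\lambda:=\|x-u\|/a$ is positive and*

$$\nabla g(x)\in S_a(q),\qquad Y^\psi_\lambda(x+\lambda q)=\{\nabla g(x)\}.$$

**Proof.** The Lipschitz property is clear. Every minimizer $v$ in (2.4) differs from $x$. The function $\psi(v)+\langle q,\cdot-v\rangle+a\|\cdot-v\|$ touches $g$ from above at $x$, and therefore

$$\nabla g(x)=q+a\frac{x-v}{\|x-v\|}.\tag{2.5}$$

For all $v\in\mathbb R^n$ we have the identity

$$\frac{\|x+\lambda q-v\|^2}{2\lambda}=\langle q,x-v\rangle+a\|x-v\|+\frac{(\|x-v\|-\lambda a)^2}{2\lambda}+\frac\lambda2\big(\|q\|^2-a^2\big).$$

Consequently $P^\psi_\lambda(x+\lambda q)$ consists of those minimizers $v$ in (2.4) for which $\|x-v\|=\lambda a$. By (2.5), the only such point is $u$, and $(x+\lambda q-u)/\lambda=\nabla g(x)$. △

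We now introduce the sets that appear in the classification.

**Definition 2.3 (taut sets).** *A point $p\in L\subset\mathbb R^n$ is* LOCALLY EXTREME *if*

$$p\notin\operatorname{co}\big((L\cap B_a(p))\setminus\{p\}\big)\quad\text{for some }a>0.$$

*A closed, possibly empty, set is* TAUT *if it has no locally extreme points.*

Closed unions of lines are taut, and so is the edge set of the regular hexagonal tiling. The only taut subsets of $\mathbb R$ are $\emptyset$ and $\mathbb R$, since an endpoint of a complementary interval is locally extreme. A closed cone $K$, convex or not, is *pointed* if $0\notin\operatorname{co}(K\cap S_1(0))$. Thus a closed cone is taut exactly when it is not pointed.

Taut sets obey a maximum principle, similar in spirit to the one defining the $(m,h)$ sets of White [12]. A real function on an open set is *locally convex* if it is convex on some ball around each point.

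**Lemma 2.4 (maximum principle).** *Let $L$ be taut, let $G$ be a bounded open set, and let $p\in L\cap G$. Then $L\cap\operatorname{bd}G\ne\emptyset$, and*

$$v(p)\le\max\{v(y)\mid y\in L\cap\operatorname{bd}G\}$$

*for every function $v$ that is locally convex on an open set containing $L$. In particular, nonempty taut sets are unbounded.*

**Proof.** For $\varepsilon>0$, the function $v+\varepsilon\|\cdot\|^2$ attains its maximum over $L\cap\operatorname{cl}G$. Each point of $L\cap G$ is a convex combination of other points of $L$ in an arbitrarily small ball. By strict convexity on such a ball, it is not a maximizer. Hence the maximum is attained on $\operatorname{bd}G$, and it remains to let $\varepsilon\downarrow0$. △

## 3 Limiting Convolution Subdifferentials and Proximal Subgradients

In this section we compare $\Lambda^-(x)$ with limits in which the base point moves. The answers for measure and for category differ. The category argument is modeled on Collingwood's maximality theorem [3].

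**Theorem 3.1 (fixed and moving base points).** *The following assertions hold.*

(i) *For almost every $x\in\operatorname{dom}\varphi$, a vector $y$ belongs to $\Lambda^-(x)$ if and only if there are sequences with*

$$\lambda_k\downarrow0,\qquad\|x_k-x\|=O(\lambda_k),\qquad y_k\in Y_{\lambda_k}(x_k),\qquad y_k\to y.\tag{3.1}$$

(ii) *For all $x\in\operatorname{dom}\varphi$ outside a meager subset of $\mathbb R^n$, we have $\Lambda^-(x)=\partial\varphi(x)$.*

**Proof.** For $m\in\mathbb N$ and an open ball $V$ with rational center and radius, consider the open set

$$O(V,m):=\{x\mid Y_\mu(x)\subset V\text{ for some rational }\mu<1/m\}.$$

If $x\notin\Gamma$ belongs to $O(V,m)$ for all $m$ and all $V\ni y$, then $y\in\Lambda^-(x)$ by (2.1).

In (i), necessity follows by taking $x_k=x$. For sufficiency, the Lebesgue density theorem lets us assume that $x\notin\Gamma$ and that $x$ belongs to every $O(V,m)$ that has positive upper density at $x$. Given (3.1), fix $m$ and $V\ni y$. Choose $\varepsilon>0$ with $B_{4\varepsilon}(y)\subset V$ and rational numbers $\mu_k\in[\lambda_k/4,\lambda_k/2]$. With $u_k:=x_k-\lambda_ky_k$, Lemma 2.1 gives

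$$B_{\varepsilon\mu_k}(u_k+\mu_ky_k)\subset O(V,m)\quad\text{for large }k.$$

These balls have radii at least $\varepsilon\lambda_k/4$ and lie within distance $O(\lambda_k)$ of $x$. Hence $O(V,m)$ has positive upper density at $x$, and so it contains $x$. This proves (i).

For (ii), first let $y_k\in Y_{\lambda_k}(x)$ converge to $y$, with $\lambda_k\downarrow0$. The points $u_k:=x-\lambda_ky_k$ converge to $x$ and satisfy $\varphi(u_k)\le\varphi(x)$ and $y_k\in\partial_p\varphi(u_k)$. Lower semicontinuity gives $\varphi(u_k)\to\varphi(x)$, whence $y\in\partial\varphi(x)$.

Conversely, let $x$ lie outside $\Gamma$ and outside the nowhere dense sets $\operatorname{bd}O(V,m)$. Take $y\in\partial\varphi(x)\cap V$ and $y_k\in\partial_p\varphi(u_k)$ with $(u_k,y_k)\to(x,y)$. By prox-boundedness, $(u_k,y_k)$ satisfies (2.3) for some $\lambda>0$ depending on $k$. Lemma 2.1 then gives $Y_\mu(u_k+\mu y_k)=\{y_k\}$ for all small $\mu$. Thus $u_k\in\operatorname{cl}O(V,m)$ for large $k$. It follows that $x\in\operatorname{cl}O(V,m)$, and hence $x\in O(V,m)$. △

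In view of (2.3), assertion (i) identifies the basic subgradients that $\Lambda^-(x)$ retains almost everywhere. They are the limits of proximal subgradients at points $u_k$ whose global supporting paraboloids have curvature $O(1/\|u_k-x\|)$.

## 4 Convergence and Divergence Almost Everywhere

Recall that $\varphi$ is *calm from below* at $x\in\operatorname{dom}\varphi$ if there is $a\ge0$ such that $\varphi(u)\ge\varphi(x)-a\|u-x\|$ for all $u$ near $x$. This property separates the two cases of our first main result.

**Theorem 4.1 (alternative for limiting convolution subdifferentials).** *Let $\varphi$ be proper, lower semicontinuous, and prox-bounded on $\mathbb R^n$. For almost every $x\in\operatorname{dom}\varphi$, exactly one of the following holds.*

(a) *The function $\varphi$ is calm from below at $x$, the set $\widehat\partial\varphi(x)$ is a singleton $\{p\}$, and*

$$\sup\{\|y-p\|\mid y\in\widehat\partial^+\varphi_\lambda(x)\}\to0\quad\text{as }\lambda\downarrow0.$$

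*Moreover, $\Lambda^-(x)=\Lambda^+(x)=\{p\}$ and $\Lambda^\infty(x)=\{0\}$.*

(b) *The function $\varphi$ is not calm from below at $x$, and $\widehat\partial\varphi(x)=\emptyset$. The cone $\Lambda^\infty(x)$ is not pointed, and both $\Lambda^-(x)$ and $\Lambda^+(x)$ are taut.*

**Proof.** By (2.2), adding $\delta_{B_R(0)}$ and a constant to $\varphi$ changes none of the assertions at points with $\|x\|<R$. We may therefore assume that $\operatorname{dom}\varphi$ is bounded and $\varphi\ge0$. For $j\in\mathbb N$ put

$$g_j(x):=\min_u\{\varphi(u)+j\|x-u\|\},\qquad E_j:=\{x\mid\varphi(x)\le g_j(x)\}.$$

Then $g_j\le\varphi$, with equality on the closed set $E_j$. Since $\varphi\ge0$, it is calm from below exactly at the points of $\bigcup_jE_j$. Let $\Sigma$ be the Borel set of the remaining points of $\operatorname{dom}\varphi$. Clearly $\widehat\partial\varphi(x)=\emptyset$ on $\Sigma$.

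*Step 1: assertion (a) holds almost everywhere on $E_j$.* This step follows the familiar proof of Stepanov's theorem by Lipschitzian minorants; cf. [7]. Let $x\in E_j\setminus\Gamma$ be a density point of $E_j$ at which $p:=\nabla g_j(x)$ exists. Then $p\in\widehat\partial\varphi(x)$. For each $h\in\mathbb R^n$ there are points $x+th+o(t)$ in $E_j$ as $t\downarrow0$. Testing along them shows that every $p'\in\widehat\partial\varphi(x)$ satisfies $\langle p',h\rangle\le\langle p,h\rangle$. Thus $\widehat\partial\varphi(x)=\{p\}$.

If $y\in Y_\lambda(x)$, then

$$\varphi(x)-j\lambda\|y\|+\tfrac\lambda2\|y\|^2\le\varphi_\lambda(x)\le\varphi(x),$$

so $\|y\|\le2j$. Choose $w_\lambda=x-\lambda p+o(\lambda)$ in $E_j$. Then

$$g_j(x-\lambda y)+\tfrac\lambda2\|y\|^2\le\varphi_\lambda(x)\le g_j(w_\lambda)+\tfrac1{2\lambda}\|x-w_\lambda\|^2.$$

Expanding $g_j$ at $x$ gives $\frac\lambda2\|y-p\|^2\le o(\lambda)$ uniformly in $y\in Y_\lambda(x)$. By (2.1) and $x\notin\Gamma$, this proves (a).

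*Step 2: $\Lambda^\infty(x)$ is not pointed for almost every $x\in\Sigma$.* Let $x\in\Sigma$ be a differentiability point of every $g_j$. Lemma 2.2 with $q=0$ and $a=j$ provides $0<\lambda_j\le\varphi(x)/j^2$ such that

$$\widehat\partial\varphi_{\lambda_j}(x)=\{\nabla g_j(x)\},\qquad\|\nabla g_j(x)\|=j.$$

Hence all cluster points of the unit vectors $d_j(x):=\nabla g_j(x)/j$ belong to $\Lambda^\infty(x)$. If this cone is pointed, separation gives a rational vector $e$ and $m\in\mathbb N$ with

$$\langle e,d_j(x)\rangle\ge1\quad\text{for all }j\ge m.\tag{4.1}$$

Fix $e$ and $m$, and let $A$ be the bounded measurable set of points of $\Sigma$ satisfying (4.1). The functions $g_j/j$ have Lipschitz constant one and converge pointwise to $d(\cdot;\operatorname{dom}\varphi)$. Their gradients therefore converge weak$^*$ in $L^\infty$ to the gradient of this distance function, which vanishes almost everywhere on $\operatorname{dom}\varphi$. Consequently

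$$|A|\le\int_A\langle e,d_j(x)\rangle\,dx\to0.$$

There are only countably many pairs $(e,m)$, so the claim follows.

*Step 3: $\Lambda^-(x)$ is taut for almost every $x\in\Sigma$.* For rational data $q,e\in\mathbb R^n$, $a>0$, $c\in\mathbb R$ and for $m\in\mathbb N$, let $A(q,a,e,c,m)$ be the set of $x\in\Sigma$ such that

$$\langle e,y\rangle\le c\quad\text{whenever }0<\lambda<1/m\text{ and }y\in Y_\lambda(x+\lambda q)\cap S_a(q).\tag{4.2}$$

By the closed-graph property, (4.2) fails on a countable union of closed sets. Hence these sets are Borel. Fix $x\in\Sigma$ that satisfies Theorem 3.1(i) and is a density point of each of these sets that contains it. Almost every point of $\Sigma$ qualifies. It suffices to prove, for all rational $q$ and $a$, that

$$p\in\Lambda^-(x),\ \ \|p-q\|<a\quad\Longrightarrow\quad p\in\operatorname{co}\big(\Lambda^-(x)\cap S_a(q)\big).\tag{4.3}$$

Suppose that (4.3) fails. The set $\Lambda^-(x)\cap S_a(q)$ is compact, possibly empty. Thus there are rational $e$ and $c$ with $\langle e,p\rangle>c$ and $\langle e,y\rangle<c$ on this set. Theorem 3.1(i) and compactness of the sphere imply that $x\in A:=A(q,a,e,c,m)$ for some $m$.

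Choose $\lambda_k\downarrow0$, vectors $p_k\in Y_{\lambda_k}(x)$ with $p_k\to p$, and $\theta>0$ such that $\lambda_k<1/m$ and $\|p_k-q\|\le a-2\theta$ for all $k$. Put

$$u_k:=x-\lambda_kp_k,\qquad\psi_k(v):=\frac{\varphi(u_k+\lambda_kv)-\varphi(u_k)}{\lambda_k}.$$

By (2.3) and a change of variables,

$$\psi_k(0)=0,\qquad\psi_k(v)\ge\langle p_k,v\rangle-\tfrac12\|v\|^2,\qquad Y_\tau^{\psi_k}(v)=Y_{\tau\lambda_k}(u_k+\lambda_kv).\tag{4.4}$$

Consider the conic convolutions

$$h_k(v):=\min_{\|w\|\le\theta}\big\{\psi_k(w)+\langle q,v-w\rangle+a\|v-w\|\big\}.$$

The function $w\mapsto\langle p_k-q,w\rangle-\frac12\|w\|^2$ has Lipschitz constant $a-\theta$ on $B_\theta(0)$. Hence, if $\|v\|\le\theta$ and $w$ is a minimizer for $h_k(v)$, then

$$\langle p_k,v\rangle-\tfrac12\|v\|^2+\theta\|v-w\|\le h_k(v)\le\langle q,v\rangle+a\|v\|.\tag{4.5}$$

In particular, $h_k(0)=0$ and $\tau:=\|v-w\|/a\le2\|v\|/\theta$.

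Define $\eta\in(0,\theta/4)$ by $4(1+2a/\theta)\eta=\theta$. Let $v\in B_\eta(0)$ be a differentiability point of $h_k$ such that $x':=u_k+\lambda_kv\in A$. Since $A\subset\Sigma$, the function $\psi_k$ is not calm from below at $v$. The Lipschitzian function $h_k$ minorizes it near $v$, and so $h_k(v)<\psi_k(v)$. Lemma 2.2, applied to $\widetilde\psi_k:=\psi_k+\delta_{B_\theta(0)}$, gives $\tau>0$ and

$$\nabla h_k(v)\in Y^{\widetilde\psi_k}_\tau(v+\tau q)\cap S_a(q).$$

Since $\tau\le1/2$, we can apply Lemma 2.1 to $\psi_k$ and the triple $(0,p_k,1)$. It shows that every point of $P_\tau^{\psi_k}(v+\tau q)$ has norm at most

$$4\|v+\tau(q-p_k)\|\le4(1+2a/\theta)\eta=\theta.$$

Thus $\psi_k$ and $\widetilde\psi_k$ have the same proximal points at $v+\tau q$. By (4.4),

$$\nabla h_k(v)\in Y_{\tau\lambda_k}(x'+\tau\lambda_kq)\cap S_a(q).$$

Now (4.2) at $x'$ yields $\langle e,\nabla h_k(v)\rangle\le c$.

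Since $x$ is a density point of $A$ and $\|u_k-x\|=O(\lambda_k)$, the last inequality holds on $B_\eta(0)$ outside a set whose measure tends to zero. The functions $h_k$ are uniformly Lipschitzian. Hence a subsequence converges uniformly on $B_\eta(0)$ to a function $h$, with weak$^*$ convergence of gradients. We obtain $h(0)=0$ and $\langle e,\nabla h\rangle\le c$ almost everywhere in $B_\eta(0)$. Together with (4.5), this gives

$$t\langle p,e\rangle-\tfrac12t^2\|e\|^2\le h(te)\le ct\quad\text{for small }t>0.$$

This contradicts $\langle e,p\rangle>c$ and proves (4.3).

*Step 4: $\Lambda^+(x)$ is taut at the same points.* By Step 3, no point of $\Lambda^-(x)$ is locally extreme in the larger set $\Lambda^+(x)$. Let $p\in\Lambda^+(x)\setminus\Lambda^-(x)$, and take $\lambda_k\downarrow0$ and $p_k\in\operatorname{co}Y_{\lambda_k}(x)$ with $p_k\to p$. By Theorem 3.1(i), there is $\gamma>0$ such that $d(p_k;Y_{\lambda_k}(x))\ge\gamma$ for large $k$.

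In a Carathéodory representation of $p_k$, some $y_k\in Y_{\lambda_k}(x)$ has weight at least $1/(n+1)$. Therefore

$$p_k+t(y_k-p_k)\in\operatorname{co}Y_{\lambda_k}(x)\quad\text{for }|t|\le1/(n+1).$$

So $\operatorname{co}Y_{\lambda_k}(x)$ contains a segment of length $2\gamma/(n+1)$ with midpoint $p_k$. A subsequence of these segments converges to a segment in $\Lambda^+(x)$ with midpoint $p$. Hence $p$ is not locally extreme. △

The theorem turns weak information on the gradients into full convergence.

**Corollary 4.2 (convergence criteria).** *Assertion (a) of Theorem 4.1 holds at almost every $x\in\operatorname{dom}\varphi$ that has one of the following properties.*

(i) *For all small $\lambda$, the sets $\widehat\partial\varphi_\lambda(x)$ lie in one closed convex set that contains no line. This set may depend on $x$.*

(ii) *One of the sets $\Lambda^\pm(x)$ is nonempty and bounded, or has an isolated point.*

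**Proof.** In case (i), $\Lambda^\infty(x)$ lies in the recession cone of the convex set, which is pointed. In case (ii), the set in question is not taut, by Lemma 2.4 or Definition 2.3. Both cases exclude (b). △

**Corollary 4.3 (functions of one variable).** *Let $n=1$. At almost every point where (b) holds, we have $\Lambda^+(x)=\Lambda^\infty(x)=\mathbb R$, while $\Lambda^-(x)$ is either $\emptyset$ or $\mathbb R$.*

**Proof.** Only the assertion about $\Lambda^+(x)$ needs an argument. The mapping $\lambda\mapsto\operatorname{co}Y_\lambda(x)$ is upper semicontinuous with nonempty compact connected values. The image of each small interval $(0,\varepsilon)$ is thus connected. It is unbounded in both directions because $\Lambda^\infty(x)=\mathbb R$, and so it equals $\mathbb R$. △

**Remark 4.4 (exceptional points).** The null set in Theorem 4.1 cannot be omitted. For $\varphi=-\|\cdot\|$ we have $Y_\lambda(0)=S_1(0)$. Thus $\Lambda^+(0)=B_1(0)$, which is neither a singleton nor taut.

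## 5 Functions with Prescribed Limiting Sets

This section establishes the converse to Theorem 4.1. Case (b) never occurs for a Lipschitzian function. We show that any weaker modulus of continuity allows the following behavior.

**Theorem 5.1 (realization of taut sets and nonpointed cones).** *Let $\omega\colon(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Let $L\subset\mathbb R^n$ be taut, and assume that $L\ne\emptyset$ if $n=1$. Then there is $\varphi\colon\mathbb R^n\to[0,1]$ with modulus of continuity $\omega$ such that*

$$\Lambda^-(x)=\Lambda^+(x)=L\quad\text{for almost every }x\in\mathbb R^n.$$

*If $L$ is a closed nonpointed cone, then $\varphi$ can be chosen so that also $\Lambda^\infty(x)=L$ almost everywhere.*

We first construct random walks that explore $L$, and then turn them into gradients. The first part uses the known relation between martingales and locally concave functions; see, e.g., [11]. The second uses lamination, as in convex integration [8].

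Say that a nonempty open set $U$ has the *Liouville property* if every bounded locally convex function on $U$ is constant. The space $\mathbb R^n$ has this property.

**Lemma 5.2 (sets with the Liouville property).** *For $\varepsilon,R>0$, the following sets have the Liouville property:*

(i) *$U=(L+\varepsilon\mathbb B^\circ)\cup\{y\mid\|y\|>R\}$, where $L$ is taut and $n\ge2$;*

(ii) *$U=\{b+td\mid b\in\varepsilon\mathbb B^\circ,\ d\in D+\varepsilon\mathbb B^\circ,\ t\ge0\}$, where $D\subset S_1(0)$ and $0\in\operatorname{co}D$.*

**Proof.** Let $v$ be bounded and locally convex on $U$. Then $v$ is constant on each line in $U$ and nonincreasing along each ray in $U$.

In (i), put $W:=\{y\mid\|y\|>R\}$. Given $y\in W$, choose a line in $W$ through $y$ and another point $z$ on it. For $y'$ near $y$, the line through $z$ and $y'$ also lies in $W$, so $v(y')=v(z)=v(y)$. As $W$ is connected, $v$ equals a constant $c$ on $W$.

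Apply Lemma 2.4 to the taut sets $L+b$ with $\|b\|<\varepsilon$ and to $G=(R+1)\mathbb B^\circ$. It shows that any upper bound on $W$ for a locally convex function on $U$ is an upper bound on all of $U$. Hence $v\le c$. A convex function is constant near an interior maximizer, so $\{v=c\}$ is open and closed in $U$. The function equal to $0$ on this set and to $1$ elsewhere in $U$ is thus locally convex, and it vanishes on $W$. It is therefore nonpositive on $U$, which means that $v\equiv c$.

In (ii), note that $\varepsilon\mathbb B^\circ\subset\operatorname{co}(D+\varepsilon\mathbb B^\circ)$, and let $b,h\in\varepsilon\mathbb B^\circ$. Monotonicity along the rays from $b$ and convexity on $\varepsilon\mathbb B^\circ$ give $v(b\pm th)\le v(b)$ for small $t>0$. By convexity, both inequalities are equalities. So all directional derivatives of $v$ vanish on $\varepsilon\mathbb B^\circ$, and $v$ is constant there. Along each ray defining $U$, the function $v$ is convex, nonincreasing, and initially constant. Hence it is constant. △

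An *$\varepsilon$-walk from $p$* is a finite sequence of random vectors

$$M_0=p,\qquad M_{i+1}=M_i+\sigma_{i+1}h_i\quad(0\le i<N).$$

Here the $\sigma_i$ are independent fair signs, $h_i$ is a function of $\sigma_1,\dots,\sigma_i$, and $\|h_i\|\le\varepsilon$. A walk can be lengthened by steps with $h_i=0$.

**Lemma 5.3 (steering of walks).** *Let $U$ have the Liouville property, let $V\subset U$ be nonempty, and let $\varepsilon,\eta>0$. From every $p\in U$ there is an $\varepsilon$-walk that stays in $U$ and ends in $V$ with probability greater than $1-\eta$.*

**Proof.** Let $v(p)\in[0,1]$ be the supremum of the probabilities of ending in $V$ over all $\varepsilon$-walks from $p$ that stay in $U$. Then $v=1$ on $V$. Joining two walks by an initial step gives

$$v(p)\ge\tfrac12v(p+h)+\tfrac12v(p-h)\quad\text{if }\|h\|\le\varepsilon\text{ and }p,\,p\pm h\in U.$$

Thus $-v$ is bounded and locally midpoint convex, hence locally convex. The Liouville property gives $v\equiv1$. △

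By a *cell* we mean a compact convex polytope with nonempty interior. Cells of a partition have disjoint interiors.

**Lemma 5.4 (lamination of a cell).** *Let $Q$ be a cell, $h\ne0$, and $\alpha,\eta>0$. There is a function $s\colon Q\to[0,\alpha]$ with Lipschitz constant $\|h\|$ that vanishes on $\operatorname{bd}Q$ and is affine on each cell of a finite partition of $Q$. For each sign, the cells where $\nabla s=\pm h$ have total measure at least $(1-\eta)|Q|/2$.*

**Proof.** For $\gamma>0$ put

$$s(x):=\min\big\{\gamma\,d(\langle h,x\rangle/\gamma;\mathbb Z),\ \|h\|\,d(x;\operatorname{bd}Q)\big\}.$$

The first function is at most $\gamma/2$ and has gradients $\pm h$ on alternating slabs of width $\gamma/(2\|h\|)$. Each family of slabs fills a fraction of $Q$ that tends to $1/2$ as $\gamma\downarrow0$. Moreover, $s$ equals the first function outside the $\gamma/(2\|h\|)$-neighborhood of $\operatorname{bd}Q$. On the part of $Q$ in one slab, $s$ is a minimum of finitely many affine functions, which yields the partition. It remains to take $\gamma$ small. △

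**Proof of Theorem 5.1.** We divide the construction into four steps.

*Step 1: choice of regions.* We define decreasing open sets $U_k\supset L$, $k\in\mathbb N$, with the Liouville property.

If $L$ is a nonpointed cone, take the set in Lemma 5.2(ii) with $D=L\cap S_1(0)$ and $\varepsilon=1/(k+1)$. This case covers $n=1$. A point $y=b+td$ of this set satisfies $d(y;L)\le\varepsilon(1+t)$ and $t\le2\|y\|+1$. Hence

$$d(y;L)\le\frac{2(1+\|y\|)}{k+1}\quad\text{for }y\in U_k.\tag{5.1}$$

Otherwise $n\ge2$, and we take the set in Lemma 5.2(i) with $\varepsilon=1/k$ and $R=k$.

In both cases $\operatorname{Lim\,sup}_kU_k=L$. Choose $p_k\in U_k$ so that every point of $L$ is a cluster point of $\{p_k\}$, and put

$$V_k:=U_{k+1}\cap B_{1/k}(p_{k+1})\subset U_k.$$

*Step 2: piecewise affine approximations.* We construct continuous $\mathbb Z^n$-periodic functions $\psi_j$ and successively finer finite partitions $\mathcal P_j$ of $[0,1]^n$ into cells on which $\psi_j$ is affine. Start with $\psi_0=0$ and the trivial partition. The indices are grouped into stages $j_k\le j<j_{k+1}$, with $j_1=0$.

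At the beginning of stage $k$, consider a cell $Q\in\mathcal P_{j_k}$ and the gradient $y_Q$ of $\psi_{j_k}$ on it. By Lemma 5.3, choose a $(1/k)$-walk from $y_Q$ that ends in $V_k$ with probability greater than $1-2^{-k-1}$. Require it to stay in $U_k$ if $y_Q\in U_k$; otherwise apply the lemma with $U=\mathbb R^n$. Give these finitely many walks a common length $N\ge1$. Put $j_{k+1}:=j_k+N$, and choose $\eta\in(0,1)$ with $(1-\eta)^N>1-2^{-k-1}$.

Label each cell of $\mathcal P_{j_k}$ with the empty sign history of its walk. At index $j=j_k+i$, define $s_j:=\psi_{j+1}-\psi_j$ on the cells of $\mathcal P_j$ as follows.

- On a cell labeled $(\sigma_1,\dots,\sigma_i)$ with $h_i\ne0$, apply Lemma 5.4 with $h=h_i$ and with the number $\alpha_j$ specified below. Extend the label by $\pm1$ on the subcells where $\nabla s_j=\pm h_i$. Leave the other subcells unlabeled.
- On a labeled cell with $h_i=0$, put $s_j=0$. Cut the cell into two cells of equal measure, and give them the two extended labels.
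- On an unlabeled cell, put $s_j=0$.

The function $s_j$ has Lipschitz constant $\varepsilon_j:=1/k$ on $\mathbb R^n$. On a labeled cell, $\nabla\psi_j$ equals the corresponding position of the walk. Each complete history occupies at least the fraction $(1-\eta)^N2^{-N}$ of its initial cell. Let $G_k$ be the union of the cells that carry complete histories ending in $V_k$. Then

$$|G_k|>1-2^{-k}.\tag{5.2}$$

It remains to specify $\alpha_j$. Once $\psi_j$ and $\mathcal P_j$ are known, choose $\lambda_j\in(0,1)$, with $\lambda_j<\lambda_{j-1}/2$ if $j\ge1$, so small that $|T_j|\le2^{-j}$. Here $T_j$ is the set of points of the cube within distance

$$\sqrt{2\lambda_j}+\lambda_j\|\nabla\psi_j\|_{L^\infty}$$

of the cell boundaries of $\mathcal P_j$. Then choose $0<\alpha_j\le2^{-j-1}\lambda_j$ so that $r\le2^{-j-1}\omega(r)$ for $0<r\le\alpha_j$.

*Step 3: the limit function and its convolutions.* Put $\varphi:=\sum_{j\ge0}s_j$. Then

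$$0\le\varphi\le1,\qquad0\le\varphi-\psi_{j+1}\le2^{-j-1}\lambda_{j+1}.\tag{5.3}$$

For $r=\|x-x'\|>0$ we have

$$|s_j(x)-s_j(x')|\le\min\{r,\alpha_j\}\le2^{-j-1}\omega(r).$$

Hence $\varphi$ has modulus of continuity $\omega$.

By (5.2) and the Borel–Cantelli lemma, almost every $x$ in the cube belongs to all but finitely many $G_k$ and to only finitely many $T_j$. Fix such a point outside $\Gamma$ and outside all cell boundaries, and put $y_j:=\nabla\psi_j(x)$. For large $k$ we have $y_{j_k}\in V_{k-1}\subset U_k$, and consequently

$$y_j\in U_k\quad(j_k\le j\le j_{k+1}),\qquad\|y_{j_{k+1}}-p_{k+1}\|\le1/k.\tag{5.4}$$

Thus the set of cluster points of $\{y_j\}$ is exactly $L$.

Let $j$ be large, $\lambda\in[\lambda_{j+1},\lambda_j]$, and $y\in Y_\lambda(x)$. By (5.3), $\|\lambda y\|\le\sqrt{2\lambda_j}$. Since $x\notin T_j$, both $x-\lambda y$ and $x-\lambda y_j$ lie in the cell of $\mathcal P_j$ that contains $x$. Insert $\varphi=\psi_j+s_j+(\varphi-\psi_{j+1})$ into

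$$\varphi(x-\lambda y)+\tfrac\lambda2\|y\|^2\le\varphi(x-\lambda y_j)+\tfrac\lambda2\|y_j\|^2.$$

Using (5.3) and dividing by $\lambda$, we get

$$\tfrac12\|y-y_j\|^2\le\varepsilon_j\|y-y_j\|+2^{-j-1}.$$

With $\gamma_j:=2\varepsilon_j+2^{-j/2}\to0$, it follows that

$$\widehat\partial^+\varphi_\lambda(x)\subset B_{\gamma_j}(y_j)\quad\text{for }\lambda_{j+1}\le\lambda\le\lambda_j.\tag{5.5}$$

*Step 4: identification of the limits.* Each interval in (5.5) contains a rational $\lambda$, for which $\widehat\partial\varphi_\lambda(x)\ne\emptyset$. Thus both $\Lambda^-(x)$ and $\Lambda^+(x)$ equal the cluster set $L$ of $\{y_j\}$.

If $L$ is a nonpointed cone, then (5.1), (5.4), and (5.5) give $\Lambda^\infty(x)\subset L$. Conversely, for $y\in L$ and $i\in\mathbb N$ we have $iy\in\Lambda^-(x)$. So there are $\mu_i<1/i$ and $z_i\in\widehat\partial\varphi_{\mu_i}(x)$ with $\|z_i-iy\|\le1$. Then $z_i/i\to y$, whence $y\in\Lambda^\infty(x)$. Periodicity extends these conclusions to almost every point of $\mathbb R^n$. △

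One case allowed by Corollary 4.3 is not covered by Theorem 5.1.

**Example 5.5 (empty lower limit on the line).** Let $W$ be a two-sided Brownian motion. Almost every path is prox-bounded and locally Hölder continuous of order $9/20$. For fixed $x$, the reflection principle gives

$$\operatorname{Prob}\Big\{\min_{[x,x+r]}W>W(x)-r^{11/20}\Big\}\le r^{1/20}.$$

Apply the Borel–Cantelli lemma with $r=2^{-i}$, and then Fubini's theorem. We obtain a path $\varphi$ with the two properties above such that, for almost every $x$,

$$\min_{[x,x+r]}\varphi\le\varphi(x)-(r/2)^{11/20}\quad\text{for all small }r>0.$$

Taking $r=\lambda^{3/4}$ and using (2.2), we find constants $c,C>0$ such that

$$c\lambda^{33/80}\le\varphi(x)-\varphi_\lambda(x)\le C(\lambda|y|)^{36/80}$$

for all small $\lambda$ and all $y\in Y_\lambda(x)$. Hence $|y|\to\infty$ uniformly as $\lambda\downarrow0$, and $\Lambda^-(x)=\emptyset$.

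**Corollary 5.6 (classification).** *Say that a set* OCCURS *as $\Lambda^-$, $\Lambda^+$, or $\Lambda^\infty$ if it is the value of that mapping on a nonnull subset of $\operatorname{dom}\varphi$, for some proper, lower semicontinuous, prox-bounded $\varphi$ on $\mathbb R^n$. Then:*

(i) *The sets occurring as $\Lambda^-$ are exactly the singletons and the taut sets.*

(ii) *The same holds for $\Lambda^+$, except that $\emptyset$ does not occur when $n=1$.*

(iii) *The sets occurring as $\Lambda^\infty$ are exactly $\{0\}$ and the closed nonpointed cones.*

*Each occurring set is the almost everywhere value for some continuous function.*

**Proof.** The restrictions follow from Theorem 4.1 and Corollary 4.3. The examples are linear functions and the functions in Theorem 5.1 and Example 5.5. △

## 6 Limiting Convolution Optimality Conditions

We return to problem (1.1) and write $C:=F^{-1}(\Omega)$. By [4, Corollary 4.4], every minimizer $x$ satisfies

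$$-\Lambda^-(x)\subset\widehat N_C(x)\qquad\text{and}\qquad-\Lambda^+(x)\subset\widehat N_C(x).\tag{6.1}$$

That corollary also involves the outer limits of $\lambda\widehat\partial\varphi_\lambda(x)$ and $\lambda\widehat\partial^+\varphi_\lambda(x)$. By (2.1) and (2.2), these lie in $\{0\}$ at every point of $\operatorname{dom}\varphi$, so they exclude no such point. The next result shows how selective (6.1) is, and that the cone (1.4) supplies the missing information.

**Theorem 6.1 (comparison with the Fermat rule).** *Under the standing assumptions on (1.1), the following hold.*

(i) *For either sign and almost every $x\in\operatorname{dom}\varphi$, the inclusion $-\Lambda^\pm(x)\subset\widehat N_C(x)$ holds if and only if $0\in\widehat\partial\varphi(x)$ or $\Lambda^\pm(x)=\emptyset$.*

(ii) *If $n=1$, the upper condition in (6.1) is equivalent to $0\in\widehat\partial\varphi(x)$ almost everywhere on $\operatorname{dom}\varphi$.*

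(iii) *For each $n\ge2$ there is an unconstrained problem, with cost Hölder continuous of every order less than one, such that almost every $x$ satisfies both conditions in (6.1) although $\widehat\partial f(x)=\emptyset$.*

(iv) *In every dimension, the condition*

$$-\big(\Lambda^-(x)\cup\Lambda^\infty(x)\big)\subset\widehat N_C(x)\tag{6.2}$$

*holds at each local minimizer in $\operatorname{dom}\varphi$. It is equivalent to $0\in\widehat\partial\varphi(x)$ almost everywhere on $\operatorname{dom}\varphi$.*

**Proof.** At density points of $C$ we have $\widehat N_C(x)=\{0\}$. Consider such a point at which the alternative of Theorem 4.1 holds. In case (a), each inclusion in (6.1) and (6.2) says that $p=0$. In case (b), condition (6.2) fails because $\Lambda^\infty(x)\ne\{0\}$. By Lemma 2.4, an inclusion in (6.1) then holds exactly when its left side is empty. This proves (i) and the equivalence in (iv).

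At a local minimizer, (2.2) gives $Y_\lambda(x)=\{0\}$ for all small $\lambda$, so (6.2) holds. Assertion (ii) follows from (i) and Corollary 4.3. For (iii), apply Theorem 5.1 with $L=\emptyset$ and $\omega(r)=r\log(e+1/r)$. Case (a) of Theorem 4.1 is then excluded almost everywhere, and so $\widehat\partial f(x)=\emptyset$ almost everywhere. △
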